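\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\title[Linear perturbations with the fewest parameters]
{Generic linear perturbations\\ with the fewest parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every genericity theorem for linear perturbations of smooth
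mappings on $n$-manifolds, if given by a semialgebraic condition on multijets,
remains true on one fixed family of $n+1$ parameters, with a sharp estimate in
terms of Hausdorff measures. In particular, $n+1$ parameters suffice in Mather's
theorem on the stability of generic projections, while $n$ parameters never
suffice in codimension at least two. We also show that the smallest probe for the
prevalence of embeddings has dimension $n+1$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A transversality theorem asserts that almost every member of some family of
perturbations puts a given mapping in general position. Let
$\cL=\cL(\R^m,\R^\ell)\cong\R^{m\ell}$ be the space of linear mappings, and let
$f$ embed an $n$-dimensional manifold $X$ in an open set $V\subset\R^m$. Mather
\cite{Mather} proved that $\pi\circ f$ is transverse to any given modular
submanifold of a multijet space for almost every $\pi\in\cL$. He deduced that
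almost every projection of a compact manifold is stable in the nice dimensions.
Extensions were given in \cite{BK,dPW}.

Ichiki \cite{I1} proved the same for $(g+\pi)\circ f$, where $g:V\to\R^\ell$ is
an arbitrary smooth mapping. He then estimated the Hausdorff measures of the
exceptional sets, for $1$-jets in \cite{I2} and for multiple points in \cite{I3}.

The estimates of \cite{I2} show that a subset of $\cL$ of sufficiently large
dimension contains good perturbations for every pair $(f,g)$. They give no
information on small subsets, since an exceptional set is often a hypersurface.
This suggests the following question.
\begin{quote}
How many parameters must a smooth family $\Pi(t)\in\cL$ have, if for
\emph{every} $X$, $f$ and $g$ the mapping $(g+\Pi(t))\circ f$ is to be generic
for almost every $t$?
\end{quote}
The family is chosen first. For a pair $(f,g)$ given in advance, almost every
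line works by Fubini's theorem.

We show that the answer is $n+1$. It does not grow with $m$, with $\ell$, with
the order of the jets, or with the number of points involved. For instance, there
is a $3$-parameter family of linear mappings $\R^{100}\to\R^3$ such that every
closed surface in $\R^{100}$ is mapped stably by almost all of its members, and
there is no such $2$-parameter family. The upper bound comes from a general
restriction theorem (Theorem~\ref{thm:main}). It takes a genericity theorem on
$\cL$ as its hypothesis and makes no use of how that theorem is proved.

To our knowledge, the question has not been considered before. The theorems cited
above use all $m\ell$ parameters. For $1$-jets of strongly convex mappings,
Hamada and Ichiki \cite{HI} reduced this number to $m(\ell-1)$. Hunt, Sauer and
Yorke \cite{HSY} use all linear mappings as a probe for embeddings, and spaces of
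polynomials of bounded degree for jet transversality. Restricted families of
projections are studied in fractal geometry (see \cite{FO}), where the aim is to
preserve dimension.

Our proof rests on the fact that functions of $n+1$ variables have more Taylor
coefficients than any finite number of functions of $n$ variables. This count
goes back to Hilbert's thirteenth problem and to Ostrowski \cite{Os}. We apply it
to smooth mappings and fractal sets by means of derivations of the field $\R$,
using Lie derivatives of K\"ahler differentials as Ax did in \cite{Ax}. We return
from algebra to analysis by the method of Ritt and Seidenberg
\cite{Ritt,Se}; see also \cite{PPR}.

Section~\ref{sec:main} states the main theorem. Section~\ref{sec:prep} collects
the tools, and Section~\ref{sec:proof} contains the proof.
Section~\ref{sec:app} gives applications and the matching lower bound, which is
proved in Section~\ref{sec:lower}. Section~\ref{sec:probe} treats linear spaces
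of nonlinear perturbations.

\section{The main theorem}\label{sec:main}

Manifolds are second countable and have no boundary. Manifolds and mappings are
of class $C^\infty$ unless another class is specified, and $n\ge1$. We call a
subset of a Euclidean space \emph{$s$-null} if its $s$-dimensional Hausdorff
measure is zero.

The jet space $J^k(\R^n,\R^p)$ is a Euclidean space, with the source point and
the partial derivatives as coordinates. We write ${}_qJ^k$ for the space of
$q$-tuples of jets with distinct sources, and $X^{(q)}$ for the set of $q$-tuples
of distinct points of $X$. The symbol $S^k$ denotes the manifold of
$\ell\times n$ matrices of rank $\min\{n,\ell\}-k$, where
$1\le k\le\min\{n,\ell\}$, and also the corresponding submanifold of
$J^1(X,\R^\ell)$. A mapping is \emph{locally stable} if its germ at each finite
subset of each fiber is infinitesimally stable. For compact $X$ this is
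equivalent to stability \cite{GG}.

The following results are known for the whole space $\cL$.

\begin{proposition}[\cite{Mather,I1,I2,I3}]\label{prop:known}
Let $\dim X=n$, let $V\subset\R^m$ be open, and consider $f:X\to V$ and
$g:V\to\R^\ell$.
\begin{enumerate}
\item Let $f$ be an embedding. For almost every $\pi\in\cL$, the mapping
$(g+\pi)\circ f$ is transverse to all Thom--Boardman manifolds, and it is locally
stable if $(n,\ell)$ is in the nice dimensions.
\item Let $f$ be an embedding and $\ell>2n$. The set of $\pi$ for which
$(g+\pi)\circ f$ is not an injective immersion is $s$-null for
$s>m\ell-(\ell-2n)$.
\item Let $X,f,g$ be of class $C^r$ with $r\ge2$, let $f$ be an immersion, and
put $\sigma=n-\codim S^k$. The set $\Sigma_k$ of $\pi$ for which
$j^1((g+\pi)\circ f)$ is not transverse to $S^k$ is $s$-null for
$s\ge m\ell-1+\frac{\sigma+1}{r-1}$ if $\sigma\ge0$, and for $s>m\ell+\sigma$ if
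$\sigma<0$.
\end{enumerate}
\end{proposition}

Let $K$ be a countable subfield of $\R$. A \emph{$K$-manifold} in $\R^N$ is a set
\[
\{z\in\R^N\mid Q(z)=0,\ \rank dQ_z=b\},
\]
where $Q$ is a $b$-tuple of polynomials over $K$ and $b\ge0$. There are countably
many of these. A \emph{family with $d$ parameters} is a mapping $\Pi:T\to\cL$,
where $T\subset\R^d$ is open and non-empty.

\begin{definition}\label{def:general}
A family $\Pi$ is \emph{general at $t$} if, for every $N$, the mapping $j^N\Pi$
is transverse at $t$ to all $\Q$-manifolds in $J^N(\R^d,\cL)$. It is
\emph{general} if it is general at every $t\in T$.
\end{definition}

By Thom's transversality theorem, general families form a residual subset of
$C^\infty(T,\cL)$.

For a set $B\subset\cL\times{}_qJ^k(\R^n,\R^p)$ and a mapping $u:U\to\R^p$ on an
open set $U\subset\R^n$, not necessarily connected, put
\[
\Sigma_B(u)=\{\pi\in\cL\mid (\pi,{}_qj^ku(x))\in B
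\text{ for some }x\in U^{(q)}\}.
\]
In the applications, $u$ is $(f,g\circ f)$ in a chart and $B$ describes the
degeneracy to be avoided.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a general family with $d$ parameters. Let $n,p,q,k$ be arbitrary,
let $B\subset\cL\times{}_qJ^k(\R^n,\R^p)$ be semialgebraic, and let $c$ be an
integer with $1\le c\le m\ell$. Suppose that $\Sigma_B(u)$ is
$(m\ell-c+1)$-null for every real analytic $u$. Then, for every $C^\infty$
mapping $u$, the set $\Pi^{-1}(\Sigma_B(u))$ is $s$-null whenever
\begin{equation}\label{eq:main}
s>\max\{n,\,d-c\}.
\end{equation}
In particular, if $d\ge n+1$ and $\Sigma_B(u)$ has Lebesgue measure zero in $\cL$
for every real analytic $u$, then $\Pi^{-1}(\Sigma_B(u))$ has Lebesgue measure
zero in $\R^d$ for every $C^\infty$ mapping $u$.
\end{theorem}

\begin{remark}\label{rem:main}
\leavevmode
\begin{enumerate}
\item The same family serves for all $B$ and all $u$. Neither term in
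\eqref{eq:main} can be lowered in general, whichever family is used
(Example~\ref{ex:sharp}).

\item Affine families would not do. Let $\ell=1$ and let $\pi_0+\mathcal A$ be a
proper affine subspace of $\cL$. Take $v\ne0$ annihilated by $\mathcal A$, an
$n$-dimensional linear subspace $X\ni v$, and
$g=-\pi_0+\operatorname{dist}(\cdot,\R v)^2$. For every
$\pi\in\pi_0+\mathcal A$, the function $(g+\pi)|_X$ has a line of minima, so it
is not a Morse function.

\item For the statement on Lebesgue measure there is an explicit family. Assign
distinct primes $p(i,\beta)$ to the pairs consisting of an index $i\le m\ell$ and
a multi-index $\beta$, and put
\[
\Pi_i(t)=\sum_\beta \exp\bigl(-\sqrt{p(i,\beta)}\,\bigr)\frac{t^\beta}{\beta!}.
\]
The derivatives at $0$ are algebraically independent by the
Lindemann--Weierstrass theorem. Looking at the terms of lowest degree in $t$, we
see that $Q\circ j^N\Pi\not\equiv0$ for each non-zero polynomial $Q$ over $\Q$.
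Thus $\Pi$ is general outside countably many proper analytic subsets. This is
enough, because the proof below shows, for any family, that the points of
$\Pi^{-1}(\Sigma_B(u))$ at which $\Pi$ is general form an $s$-null set.
\end{enumerate}
\end{remark}

\section{Preliminaries for the proof of the main theorem}\label{sec:prep}

Let $K\subset\R$ be a countable field. Let $\Omega_K$ be the real vector space of
K\"ahler differentials of $\R$ over $K$, with universal derivation
$\delta:\R\to\Omega_K$. Its dual is the space of $K$-derivations of $\R$. We use
the following standard facts.
\begin{itemize}
\item Numbers algebraically independent over $K$ have linearly independent
differentials. A derivation from a subring of $\R$ to $\R$ extends to $\R$.
\item The kernel of $\Omega_\Q\to\Omega_K$ is spanned by $\delta K$. Hence it has
finite dimension if $K$ is finitely generated.
\item A $K$-derivation $D$ of $\R$ induces an additive operator $L_D$ on
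$\Omega_K$, and on $\Omega_\Q$, by
$L_D(a\,\delta b)=(Da)\,\delta b+a\,\delta(Db)$; see \cite{Ax}.
\end{itemize}

\begin{lemma}\label{lem:locus}
Every $z\in\R^N$ lies on a $K$-manifold $Z$ with the following properties.
\begin{enumerate}
\item We have $\sum_i\xi_i\,\delta z_i=0$ in $\Omega_K$ if and only if the
covector $\xi$ annihilates $T_zZ$.
\item A semialgebraic set defined over $K$ which contains $z$ contains a
neighborhood of $z$ in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $z'=(z_1,\dots,z_a)$ is a transcendence basis of $K(z)$ over
$K$. For $i>a$, let $Q_i$ be the minimal polynomial of $z_i$ over $K(z')$, with
denominators cleared. Since $\partial_iQ_i(z)\ne0$, these polynomials define a
$K$-manifold $Z$ through $z$. The $\delta z_i$ span a space of dimension $a$, so
their linear relations are spanned by the $N-a$ covectors $(dQ_i)_z$. This gives
(1).

Near $z$, the manifold $Z$ is the graph of analytic functions of the first $a$
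coordinates. The restriction to $Z$ of a polynomial over $K$ is thus an analytic
germ which is algebraic over the polynomials over $K$ in these coordinates. If
the germ is not zero, it satisfies such an algebraic equation with non-zero
constant term. That term does not vanish at $z'$, so the germ does not vanish at
$z$. Hence each polynomial over $K$ has constant sign on $Z$ near $z$, which
gives (2).
\end{proof}

For a function $\phi$ defined near $a\in\R^N$, put
\[
\omega(\phi,a)=\delta(\phi(a))-\sum_j\partial_j\phi(a)\,\delta a_j\in\Omega_K.
\]
The \emph{contact forms} of a mapping $u$ at $a$ are the elements
$\omega(\partial^\alpha\phi,a)$, where $\phi$ is a component of $u$. The number
$|\alpha|$ is the \emph{order}. A derivation $D$ \emph{respects $u$ at $a$} if it
annihilates all these forms, that is, if it obeys the chain rule at $a$ for all
partial derivatives of $u$. In this case
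\begin{equation}\label{eq:lie}
L_D\,\omega(\partial^\alpha\phi,a)
=\sum_j(Da_j)\,\omega(\partial_j\partial^\alpha\phi,a).
\end{equation}
Indeed, if $\psi=\partial^\alpha\phi$ and subscripts of $\psi$ denote partial
derivatives at $a$, the left side is
\[
\delta\Bigl(\sum_j\psi_jDa_j\Bigr)-\sum_{i,j}\psi_{ij}(Da_j)\,\delta a_i
-\sum_j\psi_j\,\delta(Da_j)
=\sum_j(Da_j)\Bigl(\delta\psi_j-\sum_i\psi_{ij}\,\delta a_i\Bigr).
\]

\begin{lemma}\label{lem:indep}
Suppose that, for every $N$, the multijet ${}_qj^Nh$ of a mapping $h$ is
transverse at $x=(x_1,\dots,x_q)$ to all $K$-manifolds. Then the contact forms of
$h$ at $x_1,\dots,x_q$ are linearly independent in $\Omega_K$.
\end{lemma}

\begin{proof}
A non-trivial combination of those of order at most $N$ has the form
$\sum\xi_i\,\delta z_i$, where $z={}_qj^Nh(x)$ and $\xi\neq0$ annihilates the
image of $d({}_qj^Nh)_x$. If it vanishes, then $\xi$ also annihilates the tangent
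space of the manifold $Z$ of Lemma~\ref{lem:locus}. This contradicts
transversality.
\end{proof}

The next lemma produces derivations from sets of large Hausdorff dimension.

\begin{lemma}\label{lem:sard}
Let $M\subset\R^N\times\R^d$ be open, and let $P:M\to\R^d$ be the projection. Let
$\cF$ be a countable $K$-algebra of $C^\infty$ functions on $M$. For $z\in M$ put
\[
E_z=\bigcap\{\ker d\phi_z\mid\phi\in\cF,\ \phi(z)=0\}.
\]
\begin{enumerate}
\item For $v\in E_z$ there is a $K$-derivation $D$ of $\R$ such that
$D(\phi(z))=d\phi_z(v)$ for all $\phi\in\cF$.
\item There is a countable collection of submanifolds of $M$ such that each $z$
lies on a member whose tangent space at $z$ is $E_z$.
\item For an integer $\nu\ge0$, the set $P(\{z\mid\dim dP(E_z)\le\nu\})$ is
$s$-null for all $s>\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula in (1) gives a well-defined derivation on the ring
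$\{\phi(z)\mid\phi\in\cF\}$, and we extend it to $\R$. For (2), take the
manifolds $\{\phi=0,\ \rank d\phi=b\}$ with $\phi\in\cF^b$ and $b\ge0$. For (3),
apply to the restriction of $P$ to each of them the following form of Sard's
theorem \cite[3.4.3]{Fe}: the image of the set where a $C^\infty$ mapping has
rank at most $\nu$ is $s$-null for all $s>\nu$.
\end{proof}

Finally, we need to realize derivations by analytic functions. Order the
derivatives $\partial^\gamma Y_i$ of unknown functions $Y_1,\dots,Y_N$ of $b$
variables lexicographically by $(|\gamma|,\gamma_1,\dots,\gamma_b,i)$. Consider
finitely many equations with distinct left sides, each expressing one derivative
as an analytic function of lower ones. A derivative is \emph{parametric} if it is
neither a left side nor a derivative of one. The system is \emph{orthonomic} if
only parametric derivatives occur on the right. We use the following case of
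Riquier's convergence theorem \cite[Chapter VIII]{Ritt}: \emph{a formal power
series solution of an orthonomic system converges if all but finitely many of its
parametric derivatives vanish at the origin.} The next lemma is a real version of
the argument of Ritt and Seidenberg.

\begin{lemma}\label{lem:riquier}
Let $K\subset F\subset\R$ be fields, let $D_1,\dots,D_b:F\to F$ be commuting
$K$-derivations, and let $y\in F^N$. There is a real analytic germ
$Y:(\R^b,0)\to(\R^N,y)$ such that each polynomial relation over $K$ among the
numbers $D^\gamma y_i$ is satisfied identically by the functions
$\partial^\gamma Y_i$.
\end{lemma}

\begin{proof}
Order the $D^\gamma y_i$ by their indices as above. Call one of them
\emph{principal} if it is algebraic over the field generated over $K$ by the
lower ones, and \emph{free} otherwise. The free derivatives are algebraically
independent over $K$. A principal derivative $w$ satisfies a polynomial equation
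$P_w=0$ over $K$, in $w$ and lower free derivatives, at which
$S_w=\partial P_w/\partial w\ne0$. Applying $D^\gamma$ with $\gamma\ne0$, we find
that
\begin{equation}\label{eq:prolong}
S_w\,D^\gamma w\ \text{ is a polynomial over $K$ in derivatives lower than }
D^\gamma w.
\end{equation}
Hence derivatives of principal derivatives are principal. By Dickson's lemma,
they all arise from finitely many minimal ones.

Let $N_0$ bound the orders of these, and let $F_0$ be the field generated over
$K$ by the derivatives of order at most $N_0$. The ring $R$ generated over $F_0$
by all derivatives is stable under the $D_j$. By \eqref{eq:prolong} and
induction, $R$ is the polynomial ring over $F_0$ in the free derivatives of order
greater than $N_0$. Let $\varepsilon:R\to F_0$ be evaluation of these variables
at zero. The mapping
\[
R\to\R[[\tau_1,\dots,\tau_b]],\qquad
a\mapsto\sum_\gamma\varepsilon(D^\gamma a)\frac{\tau^\gamma}{\gamma!},
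\]
is a $K$-algebra homomorphism which carries $D_j$ to $\partial_j$. The image $Y$
of $y$ therefore satisfies all the required relations, and $Y(0)=y$.

For the minimal principal derivatives $w$, solve $P_w=0$ for $w$ by the implicit
function theorem. This gives an orthonomic system whose parametric derivatives
are the free ones. Since $\varepsilon$ fixes $F_0$, the series $Y$ is a formal
solution. It converges by Riquier's theorem.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

In this section $K$ is a finitely generated subfield of $\R$. Given a $C^\infty$
mapping $u:U\to\R^p$ and $x=(x_1,\dots,x_q)\in U^{(q)}$, let
$\cC_N\subset\Omega_K$ be the span of the contact forms of $u$ at
$x_1,\dots,x_q$ of order at most $N$. Put $\cC=\bigcup_N\cC_N$. Then
\begin{equation}\label{eq:count}
\dim\cC_N\le pq\binom{N+n}{n}.
\end{equation}
We first turn the hypothesis of the theorem into linear relations in $\Omega_K$.

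\begin{lemma}\label{lem:relations}
Let $B$ and $c$ be as in Theorem~\ref{thm:main}, with $B$ defined over $K$. If
$(\pi,{}_qj^ku(x))\in B$, then
\[
\Xi=\{\xi\in\R^{m\ell}\mid\xi\cdot\delta\pi\in\cC\}
\]
has dimension at least $c$.
\end{lemma}

\begin{proof}
Suppose that $\dim\Xi<c$. Write $u_{i,\alpha}=\partial^\alpha u(x_i)$, and let
$F$ be the field generated over $K$ by the coordinates of $\pi$, $x$ and all
$u_{i,\alpha}$. Let $G$ be the quotient of the $F$-vector space $\Omega_{F/K}$ by
the span of the contact forms of $u$ at $x_1,\dots,x_q$. It is spanned by the
differentials of the coordinates of $(\pi,x)$. A relation in $G$ among the
differentials of the coordinates of $\pi$ gives an element of $\Xi$. Hence at
least $\varrho=m\ell-c+1$ of these differentials are independent. Choose
coordinates $w_1,\dots,w_b$ of $(\pi,x)$ whose differentials form a basis of $G$,
the first $\varrho$ being coordinates of $\pi$.

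The dual basis consists of $K$-derivations $D_1,\dots,D_b$ of $F$ which respect
$u$ at each $x_i$, and $(D_jw_{j'})$ is the identity matrix. For two of them, say
$D$ and $D'$,
\[
DD'u_{i,\alpha}=\sum_ju_{i,\alpha+e_j}\,DD'x_{i,j}
+\sum_{j,j'}u_{i,\alpha+e_j+e_{j'}}\,(Dx_{i,j'})(D'x_{i,j}).
\]
The last sum is symmetric in $D$ and $D'$. Thus $[D,D']$ respects $u$ at each
$x_i$. It also annihilates $w_1,\dots,w_b$, so it is zero.

Apply Lemma~\ref{lem:riquier} to the coordinates of $\pi$, $x$ and the
$u_{i,\alpha}$ with $|\alpha|\le k+1$. We obtain analytic mappings $\wt\pi$,
$\wt x_i$, $\wt u_{i,\alpha}$ near $0\in\R^b$ with the following properties.
\begin{enumerate}
\item[(a)] The rank of $\wt\pi$ is everywhere at least $\varrho$.
\item[(b)] We have $d\wt u_{i,\alpha}=\sum_j\wt u_{i,\alpha+e_j}\,d\wt x_{i,j}$
for $|\alpha|\le k$.
\item[(c)] The mapping $(\wt\pi,(\wt x_i,\wt u_{i,\alpha})_{i,\,|\alpha|\le k})$
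takes its values in $B$.
\end{enumerate}
Property (c) holds because each polynomial over $K$ used to define $B$ either
vanishes identically along this mapping or is non-zero at the origin.

Now work near a point around which all $\wt x_i$ have constant rank. Their images
are disjoint analytic submanifolds $M_i\subset\R^n$. By (b), for $|\alpha|\le k$
we have $\wt u_{i,\alpha}=v_{i,\alpha}\circ\wt x_i$ with $v_{i,\alpha}$ analytic
on $M_i$. For $y\in M_i$ and $z\in\R^n$ put
\[
P_i(y,z)=\sum_{|\alpha|\le k}v_{i,\alpha}(y)\frac{(z-y)^\alpha}{\alpha!}.
\]
By (b), the terms of degree less than $k$ in $z-y$ cancel when $P_i$ is
differentiated in $y$ along $M_i$. So this derivative is $O(\|z-y\|^k)$. Take an
analytic retraction $r_i$ onto $M_i$, and define $\hat u(z)=P_i(r_i(z),z)$ on
small disjoint neighborhoods of the $M_i$. Then
$\hat u(z)=P_i(y,z)+O(\|z-y\|^{k+1})$ for each $y\in M_i$. Hence
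$\partial^\alpha\hat u=v_{i,\alpha}$ on $M_i$ for $|\alpha|\le k$.

By (c), the set $\Sigma_B(\hat u)$ contains the image of a non-empty open set
under $\wt\pi$. By (a), it is not $\varrho$-null. Since $\hat u$ is real
analytic, this contradicts the hypothesis.
\end{proof}

The number $n+1$ enters through the next lemma.

\begin{lemma}\label{lem:key}
Let $\Pi$ be general at $t$, and put $\pi=\Pi(t)$. Let $D_1,\dots,D_\kappa$ be
$K$-derivations of $\R$ which respect $\Pi$ at $t$, such that the vectors
$v_j=D_jt\in\R^d$ are linearly independent. Let $\xi\in\R^{m\ell}$ satisfy
$\xi\circ d\Pi_t=0$. Then $\xi=0$ in each of the following cases.
\begin{enumerate}
\item $\kappa>n$, the $D_j$ respect $u$ at $x_1,\dots,x_q$, and
$\xi\cdot\delta\pi\in\cC$.
\item $\kappa\ge1$ and $\xi\cdot\delta\pi=0$ in $\Omega_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\xi\ne0$. Since $\xi\circ d\Pi_t=0$, we have in $\Omega_\Q$
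\[
\theta:=\xi\cdot\delta\pi=\sum_i\xi_i\,\omega(\Pi_i,t).
\]
By Lemma~\ref{lem:indep}, we can identify the span in $\Omega_\Q$ of the contact
forms of $\Pi$ at $t$ with $\R^{m\ell}\otimes\R[\lambda_1,\dots,\lambda_d]$,
sending $\omega(\partial^\beta\Pi_i,t)$ to $e_i\otimes\lambda^\beta$. Put
$L^\gamma=L_{D_1}^{\gamma_1}\cdots L_{D_\kappa}^{\gamma_\kappa}$. By
\eqref{eq:lie},
\[
L^\gamma\theta=\xi\otimes\prod_j(v_j\cdot\lambda)^{\gamma_j}
+\text{terms of degree less than }|\gamma|.
\]
Hence the $L^\gamma\theta$ are linearly independent in $\Omega_\Q$. If $C$ is the
dimension of the kernel of $\Omega_\Q\to\Omega_K$, those with $|\gamma|\le N$
span a subspace of $\Omega_K$ of dimension at least
$\binom{N+\kappa}{\kappa}-C$.

In case (2) this subspace is zero. In case (1) we have $\theta\in\cC_{N_0}$ for
some $N_0$, and the subspace lies in $\cC_{N_0+N}$ by \eqref{eq:lie}. Its
dimension is then $O(N^n)$ by \eqref{eq:count}. Both cases give a contradiction
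for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K$ so that $B$ is defined over $K$, and put $\nu=\max\{n,d-c\}$. On
$M=U^{(q)}\times T$, let $\cF$ be the $K$-algebra generated by the coordinates
and by the components of all $\partial^\alpha u(x_i)$ and
$\partial^\beta\Pi(t)$. By Lemma~\ref{lem:sard}(3), it suffices to show that
$\dim dP(E_z)\le\nu$ whenever $z=(x,t)$ satisfies $(\Pi(t),{}_qj^ku(x))\in B$.

Suppose not, and put $\kappa=\nu+1$ and $\pi=\Pi(t)$. Lemma~\ref{lem:sard}(1)
gives $K$-derivations $D_1,\dots,D_\kappa$ which respect $\Pi$ at $t$ and $u$ at
each $x_i$, with $v_j=D_jt$ linearly independent. They annihilate $\cC$, so each
$\xi\in\Xi$ satisfies
\[
\xi(d\Pi_t(v_j))=\xi\cdot D_j\pi=0\qquad(1\le j\le\kappa).
\]
Thus $\xi\mapsto\xi\circ d\Pi_t$ maps $\Xi$ into a space of dimension
$d-\kappa<c$. By Lemma~\ref{lem:relations}, its kernel is not zero. Since
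$\kappa>n$, this contradicts Lemma~\ref{lem:key}(1).
\end{proof}

\section{Applications of the main theorem}\label{sec:app}

Let $\dim X=n\le m$, let $V\subset\R^m$ be open, and for $f:X\to V$ and
$g:V\to\R^\ell$ write
\[
h_t=(g+\Pi(t))\circ f.
\]
Projections correspond to $g=0$. We begin with parts (1) and (2) of
Proposition~\ref{prop:known}.

\begin{theorem}\label{thm:mather}
Let $\Pi$ be a general family with $d\ge n+1$ parameters. For every $X$, every
embedding $f$ and every $g$, the following hold.
\begin{enumerate}
\item For $t$ outside a set which is $s$-null for all $s>d-1$, the mapping $h_t$
is transverse to all Thom--Boardman manifolds, and it is locally stable if
$(n,\ell)$ is in the nice dimensions.
\item If $\ell>2n$, then $h_t$ is an injective immersion for $t$ outside a set
which is $s$-null for all $s>\max\{n,\,d-(\ell-2n)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
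The failure of each property is a countable union of semialgebraic conditions on
multijets. For local stability, recall that infinitesimal stability of a
multigerm is a rank condition on its $(\ell+1)$-jet \cite[Chapter V, \S1]{GG}.
Fix one of these conditions, involving $q$ points and jets of order $k\ge1$. Put
$p=m+\ell$ and write $u=(u',u'')$. Define $B$ by three requirements: $u'$ is
immersive at each $x_i$, the points $u'(x_i)$ are distinct, and the multijet of
$u''+\pi\circ u'$ at $x$ satisfies the fixed condition.

For any $u$, the set of $x$ meeting the first two requirements is covered by
countably many sets $O^{(q)}$, where $O$ is open, $u'|_O$ is an embedding, and
$u''|_O$ is the composition of $u'|_O$ with a mapping defined near its image.
Hence Proposition~\ref{prop:known} gives the hypothesis of
Theorem~\ref{thm:main}, with $c=1$ in (1) and $c=\ell-2n$ in (2). Now cover
$X^{(q)}$ using countably many charts of $X$ with possibly disconnected domains,
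and apply the theorem to $u=(f,g\circ f)$ in each chart.
\end{proof}

For $1$-jets, the method also works in finite differentiability. It gives
Proposition~\ref{prop:known}(3), the estimate of \cite[Theorem 2.3]{I2}, with $d$
in place of $m\ell$ and with no loss of derivatives.

\begin{theorem}\label{thm:Cr}
Let $\Pi$ be a general family with $d\ge n+1$ parameters. Under the assumptions
of Proposition~\ref{prop:known}\textup{(3)}, the set $\Pi^{-1}(\Sigma_k)$ is
$s$-null for
\[
s\ge d-1+\frac{\sigma+1}{r-1}\quad\text{if }\sigma\ge0,
\qquad
s>\max\{n,\,d+\sigma\}\quad\text{if }\sigma<0.
\]
\end{theorem}

\begin{proof}
Let $M$ be the set of triples $(C,C',t)$, where $C$ is an injective $m\times n$
matrix, $C'$ is an $\ell\times n$ matrix and $t\in T$. Let $M_0\subset M$ consist
of the triples for which $C'+\Pi(\cdot)C$ is not transverse to $S^k$ at $t$. We
apply Lemma~\ref{lem:sard} to the $\Q$-algebra generated by the coordinates and
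the components of all $\partial^\beta\Pi(t)$.

Let $z=(C,C',t)\in M_0$, and put $K=\Q(C,C')$ and $\pi=\Pi(t)$. Since $C$ is
injective, $\{A\in\cL\mid C'+AC\in S^k\}$ is a submanifold. It is semialgebraic
over $K$, and $\Pi$ is not transverse to it at $t$. So it has a conormal vector
$\xi\ne0$ at $\pi$ with $\xi\circ d\Pi_t=0$. By Lemma~\ref{lem:locus},
$\xi\cdot\delta\pi=0$ in $\Omega_K$. A vector $(0,0,v)\in E_z$ gives a derivation
$D$ which vanishes on $K$, respects $\Pi$ at $t$ and has $Dt=v$. Hence $v=0$ by
Lemma~\ref{lem:key}(2).

By Lemma~\ref{lem:sard}(2), it follows that $M_0$ is covered by countably many
sets on which $t$ is a Lipschitz function of $(C,C')$. Work in a chart of $X$.
The mapping $x\mapsto(df_x,d(g\circ f)_x)$ is of class $C^1$, so
\[
T_0=\{t\mid(df_x,d(g\circ f)_x,t)\in M_0\text{ for some }x\}
\]
is $s$-null for all $s>n$, and in particular for all $s$ in the statement.

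Put $\Gamma(x,t)=d(g\circ f)_x+\Pi(t)\,df_x$. Let $O$ be the largest open set on
which this $C^{r-1}$ mapping is transverse to $S^k$. It contains every
$(x,t)\in\Gamma^{-1}(S^k)$ with $t\notin T_0$. We now use the refined parametric
transversality theorem \cite[Theorem 3.3]{I2}. For a $C^{r-1}$ mapping transverse
to $S^k$ on an open subset of $X\times\R^d$, it says that the parameters with a
non-transverse slice form an $s$-null set for
$s\ge d-1+\frac{\sigma+1}{r-1}$ if $\sigma\ge0$, and for non-negative
$s>d+\sigma$ if $\sigma<0$. Applying it to $\Gamma|_O$ completes the proof.
\end{proof}

Thus $n+1$ parameters produce Morse functions when $\ell=1$, and immersions when
$\ell\ge2n$, for all $C^2$ data. The next theorem shows that fewer parameters do
not suffice.

\begin{theorem}\label{thm:lower}
Let $\Pi$ be any family with $d\le n$ parameters. In each case below there are an
$n$-manifold $X$, an embedding $f$ and a mapping $g$ such that the stated
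property holds for all $t$ in a non-empty open set.
\begin{enumerate}
\item If $(m,\ell)\ne(n,1)$, then $h_t$ is neither injective nor locally stable.
\item If $m\ge n+2$ and $m>\ell$, the same holds with $g=0$ and $X$ compact.
\item If $m>n$ or $\ell\ge2n$, then $j^1h_t$ fails to be transverse to some
$S^k$. In particular, $h_t$ is not a Morse function if $\ell=1$, and it is not an
immersion if $\ell\ge2n$.
\end{enumerate}
\end{theorem}

In the case excluded from (1), the space $\cL$ itself has dimension $n$.
Theorems~\ref{thm:mather} and~\ref{thm:lower} answer the question of
Section~\ref{sec:intro}.

\begin{corollary}
Let $(n,\ell)$ be in the nice dimensions and $(m,\ell)\ne(n,1)$. Consider the
families such that, for every $n$-manifold $X$, every embedding $f$ and every
$g$, the mapping $h_t$ is locally stable for almost every $t$. The least number
of parameters of such a family is $n+1$. If $m\ge n+2$ and $m>\ell$, the same
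holds for the stability of projections of compact submanifolds.
\end{corollary}

\begin{example}[Sharpness of \eqref{eq:main}]\label{ex:sharp}
Let $\ell\ge2n$. By Proposition~\ref{prop:known}(3), the failure to be an
immersion satisfies the hypothesis of Theorem~\ref{thm:main} with $c=\ell-2n+1$.
Let $\Pi$ be any family with $d\ge n$ parameters. Applying
Theorem~\ref{thm:lower}(3) to an $n$-dimensional slice of $T$ gives an
exceptional set which is not $n$-null.

To reach $d-c$, let $f$ be the inclusion of $\R^n$ in $\R^m$, and let
\[
g(x)=(x_1^2,x_1x_2,\dots,x_1x_n,0,\dots,0).
\]
Given $x\in\R^n$, a vector $v$ in the span of $e_2,\dots,e_n$, and columns
$\pi e_2,\dots,\pi e_m$, put $\pi e_1=-dg_x(e_1+v)-\pi v$. Then
$(g+\pi)\circ f$ is not immersive at $x$. This parametrization of matrices $\pi$
is immersive where $x=v=0$ and $\pi e_j=e_{n+j-1}$ for $2\le j\le n$. So the
exceptional set in $\cL$ contains a submanifold $\Sigma'$ of dimension
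$(m-1)\ell+2n-1=m\ell-c$.

Suppose $d\ge c$. By the rank theorem, the mapping $T\times\Sigma'\to\cL$ given
by $(t,\pi)\mapsto\pi-\Pi(t)$ has a fiber, say over $\pi_0$, containing a
manifold of dimension $d-c$. This manifold projects immersively to $T$. Hence the
exceptional set in $T$ for the pair $(f,g+\pi_0)$ is not $(d-c)$-null.
\end{example}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

By adding parameters on which $\Pi$ does not depend, we may assume $d=n$. We
shrink $T$ and change its coordinates freely. The manifold $X$ will be built from
copies of $T$, so that $h_t$ degenerates at the copies of $t$.

Any mapping $a:T\to\R^\mu$ has constant rank $\rho$ on some open set. In suitable
coordinates $t=(t',t'')\in\R^\rho\times\R^{n-\rho}$ centered at any point of that
set, and suitable linear coordinates on $\R^\mu$, it has the form
\begin{equation}\label{eq:normal}
a(t)=a(0)+(t',\phi(t')),\qquad d\phi_0=0.
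\end{equation}
For any function $y_1(t')$ and any mapping $\lambda:T\to\R^{\mu-\rho}$,
\begin{equation}\label{eq:envelope}
\zeta=(\nabla y_1-(d\phi)^{\top}\lambda,\ \lambda)
\quad\text{satisfies}\quad \zeta\cdot da=dy_1.
\end{equation}

\begin{lemma}\label{lem:sheets}
Let $\mu,\ell,N\ge1$ with $\mu+\ell\ge n+2$, and let
$A:T\to\cL(\R^\mu,\R^\ell)$. After shrinking $T$, there are $y:T\to\R^\ell$ and
$\zeta_1,\dots,\zeta_N:T\to\R^\mu$ such that:
\begin{enumerate}
\item the $\zeta_j$ have rank $\min\{\mu,n\}$, and their images have disjoint
closures;
\item each $z_j=(\zeta_j,\,y-A\zeta_j):T\to\R^{\mu+\ell}$ is an embedding;
\item for every $t$ and $j$, the mapping $(A(t),I_\ell)\circ z_j$ takes the value
$y(t)$ at $t$ and is not a submersion there.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z=(\zeta,y-A\zeta)$, the mapping $(A(t),I_\ell)\circ z$ has value $y(t)$ at
$t$. Its differential there is $J_t=dy_t-(dA_t)\zeta(t)$, and
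$\ker dz_t=\ker d\zeta_t\cap\ker J_t$. It suffices to find $y(t)$ and
$\zeta(t,\epsilon)$ near the origin of $\R^n\times\R$ such that $J_t$ is never
surjective and, at the origin,
\[
\zeta=0,\qquad\partial_\epsilon\zeta\ne0,\qquad
\rank\partial_t\zeta=\min\{\mu,n\},\qquad
\ker\partial_t\zeta\cap\ker dy=0.
\]
We then take $N$ distinct small values of $\epsilon$ and shrink $T$. Put the
first row $a$ of $A$ in the form \eqref{eq:normal}.

Suppose that $\rho<\mu$. Define $\zeta$ by \eqref{eq:envelope} with
$y_1=\|t'\|^2/2$ and $\lambda=Rt''+\epsilon e_1$, where
$R:\R^{n-\rho}\to\R^{\mu-\rho}$ is linear of maximal rank. Then the first row of
$J_t$ vanishes. At the origin $\partial_t\zeta=I_\rho\oplus R$, whose kernel has
dimension $\max\{n-\mu,0\}\le\ell-1$. Choose $(y_2,\dots,y_\ell)$ linear and
injective on this kernel.

Suppose that $\rho=\mu$. Since $n-\mu+2\le\ell$, we can put
\[
y=(\|t'\|^2/2,\ t'',\ t_1,\ 0,\dots,0),\qquad
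w=(1,\ \eta,\ \epsilon,\ 0,\dots,0),
\]
where $\eta\in\R^{n-\mu}$. Consider the $n$ equations
$w\cdot(dy_t-(dA_t)\zeta)=0$. Their linear part in $(t,\epsilon,\zeta,\eta)$ is
\[
(t'+\epsilon e_1-\zeta)\cdot dt'+\eta\cdot dt''=0.
\]
By the implicit function theorem they determine $(\zeta,\eta)$, with
$\zeta=t'+\epsilon e_1$ up to terms of second order. This $\zeta$ has the
required properties.
\end{proof}

If a multigerm of $h$ at $x_1,\dots,x_N$ with common value is infinitesimally
stable, then the diagonal mapping
$\R^\ell\to\bigoplus_j\operatorname{coker}dh_{x_j}$ is onto. This follows by
evaluating the defining equation at the points $x_j$. Hence no fiber of a locally
stable mapping contains $\ell+1$ points at which it is not a submersion.

\begin{proof}[Proof of \textup{(1)}]
Here $m+\ell\ge n+2$. Apply Lemma~\ref{lem:sheets} with $\mu=m$, $A=\Pi$ and
$N=\ell+1$. The $\zeta_j$ are immersions, and we may assume that they are
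embeddings. Let $X$ be the union of their images and $f$ the inclusion. Choose
$g$ near $X$ with $g\circ\zeta_j=y-\Pi\zeta_j$. Then $h_t$ has the value $y(t)$
at the $\ell+1$ points $\zeta_j(t)$ and is not a submersion at any of them.
\end{proof}

\begin{proof}[Proof of \textup{(2)}]
We may assume that $\Pi(t)$ has constant rank $\ell'\le\ell<m$. The case
$\ell'=0$ is trivial. Otherwise, after permuting the coordinates of $\R^m$, we
have $\Pi(t)=C(t)(A(t),I_{\ell'})$ with $C(t)$ injective. Apply
Lemma~\ref{lem:sheets} with $\mu=m-\ell'$, target dimension $\ell'$ and
$N=\ell+1$. For small $T$, the discs $z_j(T)$ lie in disjoint embedded
$n$-spheres. Take their union as $X$ and conclude as in (1).
\end{proof}

\begin{proof}[Proof of \textup{(3)}]
If $\ell\ge2n$, let $f$ be the inclusion of $T\subset\R^n$ in $\R^m$, and choose
$g$ with $\partial_1g(t)=-\Pi(t)e_1$ on $T$. Then $h_t$ is not immersive at $t$.
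This is a failure of transversality, because $\codim S^k>n$.

Let $m>n$, and put the first row $a$ of $\Pi$ in the form \eqref{eq:normal}. Let
$f=\zeta$ be given by \eqref{eq:envelope}. Differentiating $f\cdot da=dy_1$ shows
that the matrix $H=(\partial_ia\cdot\partial_jf)$ equals
$(\partial_i\partial_jy_1-\lambda\cdot\partial_i\partial_j\phi)$. We choose $y_1$
and $\lambda$ so that $f$ is immersive at $0$ and $Hv=0$ near $0$ for some
non-vanishing vector field $v$.
\begin{itemize}
\item If $\rho<n$, take $y_1=\|t'\|^2/2$, $\lambda=(t'',0)$ and $v=\partial_n$.
\item If $\rho=n$ and $\phi_1$ is affine, take $y_1=\frac12\sum_{i\ge2}t_i^2$,
$\lambda=t_1e_1$ and $v=\partial_1$.
\item Otherwise, choose the center and the coordinates so that
$\partial_1^2\phi_1(0)\ne0$. Take $y_1=\frac16t_1^3+\frac12\sum_{i\ge2}t_i^2$ and
$\lambda=\lambda_1e_1$. Up to terms of second order in $(t,\lambda_1)$, we have
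$\det H=t_1-\lambda_1\partial_1^2\phi_1(0)$. So $\det H=0$ defines a function
$\lambda_1(t)$ with $\partial_1\lambda_1(0)\ne0$. Then $H$ has rank $n-1$, and we
let $v$ span its kernel.
\end{itemize}
Shrink $X=T$ so that $f$ is an embedding. Put $g_1\circ f=y_1-a\cdot f$. For each
further row $a_i$ of $\Pi$, obtain $g_i\circ f$ by solving
$v(g_i\circ f)=-a_i\cdot df(v)$ along the flow of $v$. Extend $g$ to a
neighborhood of $f(X)$.

By construction, $d(h_t)_t$ annihilates $v(t)$. The first component of $h_t$ has
differential $(a(t)-a(x))\cdot df_x$ at $x$, so it has a critical point at $x=t$
with Hessian $-H(t)$. Hence $d(h_t)_t\in S^k$ for some $k\ge1$, and the non-zero
covector $J\mapsto e_1\cdot Jv(t)$ is conormal to $S^k$ there. Since $Hv=0$, this
covector also annihilates the derivative of $x\mapsto d(h_t)_x$ at $t$. Thus
transversality fails.
\end{proof}

\section{An application to prevalence}\label{sec:probe}

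By Remark~\ref{rem:main}(2), small families of linear perturbations must in
general be curved. If nonlinear perturbations are allowed, a vector space of
dimension $n+1$ is enough. Call a submanifold $W\subset{}_qJ^k(X,\R^\ell)$
\emph{locally semialgebraic} if, near each of its points, it coincides with a
semialgebraic set in the coordinates induced by some chart of $X$ with possibly
disconnected domain.

\begin{theorem}\label{thm:probe}
Let $\dim X=n$ and $d\ge n+1$. Let $W\subset{}_qJ^k(X,\R^\ell)$ be a locally
semialgebraic submanifold, and put $c=\max\{1,\codim W-qn\}$. For
$(\psi_1,\dots,\psi_d)$ in a residual subset of $C^\infty(X,\R^{d\ell})$, the
following holds. For every $g:X\to\R^\ell$, the set of $t\in\R^d$ for which
${}_qj^k(g+\sum_it_i\psi_i)$ is not transverse to $W$ is $s$-null for all
$s>\max\{n,d-c\}$.
\end{theorem}

\begin{proof}
Countably many charts and semialgebraic sets describe $W$. Let $K$ be a countable
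field over which these sets are defined. We require that, in these charts, every
${}_qj^N(\psi_1,\dots,\psi_d)$ be transverse to all $K$-manifolds. This is a
residual condition \cite[Theorem II.4.13]{GG}.

Fix $g$ and a chart, and put $\kappa=\max\{n,d-c\}+1$. Suppose that the
conclusion fails. As in the proof of Theorem~\ref{thm:main},
Lemma~\ref{lem:sard} gives a point $(x,t)$ of non-transversality and
$K$-derivations $D_1,\dots,D_\kappa$ which respect $g$ and all $\psi_i$ at
$x_1,\dots,x_q$, with the $D_jt$ independent. After renumbering the parameters
and taking linear combinations, we may assume that $(D_jt_i)_{i,j\le\kappa}$ is
the identity matrix.

Let $\mathcal V$ be the real vector space with basis the functionals
$\epsilon_{a,b,\alpha}:G\mapsto\partial^\alpha G_b(x_a)$ on mappings $G$ to
$\R^\ell$. Define linear mappings $\omega^G:\mathcal V\to\Omega_K$ by
$\omega^G(\epsilon_{a,b,\alpha})=\omega(\partial^\alpha G_b,x_a)$. Define
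additive operators $\Lambda_j$ on $\mathcal V$ by
\[
\Lambda_j(\lambda\,\epsilon_{a,b,\alpha})
=(D_j\lambda)\,\epsilon_{a,b,\alpha}
+\lambda\sum_{\mu=1}^n(D_jx_{a,\mu})\,\epsilon_{a,b,\alpha+e_\mu}
\qquad(\lambda\in\R).
\]
By \eqref{eq:lie}, we have $L_{D_j}\omega^G=\omega^G\Lambda_j$ for
$G=g,\psi_1,\dots,\psi_d$.

Now let $G=g+\sum_it_i\psi_i$. The covectors at ${}_qj^kG(x)$ which annihilate
both the tangent space of $W$ and the image of $d({}_qj^kG)_x$ form a space of
dimension at least $c$. Such a covector is determined by its restriction $\xi$ to
the fiber of the jet bundle, and we regard $\xi$ as an element of $\mathcal V$.
By Lemma~\ref{lem:locus},
\[
0=\omega^G(\xi)=\omega^g(\xi)+\sum_i\omega^{\psi_i}(t_i\xi)
+\sum_i\xi(\psi_i)\,\delta t_i .
\]
Evaluating on the $D_j$ shows that $(\xi(\psi_i))_i$ lies in a fixed space of
dimension $d-\kappa<c$. Hence some $\xi\ne0$ satisfies
\begin{equation}\label{eq:probe}
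\omega^g(\xi)+\sum_i\omega^{\psi_i}(t_i\xi)=0.
\end{equation}

We finish with the commutator argument familiar from Bernstein's inequality
\cite{Be}. For a real polynomial $Q=\sum Q_\gamma\tau^\gamma$ in $\kappa$
variables, put
$Q(\Lambda)=\sum Q_\gamma\Lambda_1^{\gamma_1}\cdots\Lambda_\kappa^{\gamma_\kappa}$.
If $\deg Q\le N$, then $Q(\Lambda)\xi$ has order at most $N+k$, so it lies in a
space of dimension $O(N^n)$. Since $\kappa>n$, there is $Q\ne0$ with
$Q(\Lambda)\xi=0$. Take one of least degree.

Applying the corresponding combination of the $L_{D_j}$ to \eqref{eq:probe}, we
get $\sum_i\omega^{\psi_i}(Q(\Lambda)(t_i\xi))=0$. By Lemma~\ref{lem:indep},
$Q(\Lambda)(t_i\xi)=0$ for every $i$. For $i\le\kappa$, the Leibniz rule gives
\[
0=Q(\Lambda)(t_i\xi)-t_i\,Q(\Lambda)\xi=(\partial_iQ)(\Lambda)\xi.
\]
By minimality, $Q$ is a non-zero constant. Then $\xi=0$, a contradiction.
\end{proof}

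Following \cite{HSY}, a finite-dimensional subspace $\mathcal P$ of
$C^\infty(X,\R^\ell)$ is a \emph{probe} for the set of embeddings if, for every
$g$, the mapping $g+\psi$ is an embedding for almost every $\psi\in\mathcal P$.

\begin{corollary}
Let $X$ be a compact $n$-manifold and $\ell>2n$. The least dimension of a probe
for the set of embeddings in $C^\infty(X,\R^\ell)$ is $n+1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:probe} with $d=n+1$ to the manifolds $S^k$ and to the
manifold of pairs of $0$-jets with equal targets. This gives a probe of dimension
at most $n+1$. Conversely, let $\psi_1,\dots,\psi_d$ be given with $d\le n$. Take
two embeddings $\varphi_1,\varphi_2$ of a closed $d$-ball in $X$ with disjoint
images, and choose $g$ with
$g(\varphi_j(t))=-\sum_it_i\psi_i(\varphi_j(t))$ for $j=1,2$. For every $t$ in
the ball, $g+\sum_it_i\psi_i$ vanishes at both $\varphi_1(t)$ and
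$\varphi_2(t)$, so it is not injective.
\end{proof}

\end{document}
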